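\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Exponential Interpolation: A Short Proof of Universality\\
for AUTM Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AUTM flows are normalizing flows whose scalar building blocks are time-one maps of Lipschitz differential equations.
The main theorem of Cai, Ji, He, Ye and Xi says that they approximate every monotonic normalizing flow.
Both the original argument and the shorter classical one by straight-line interpolation begin by replacing the target with a more regular map.
We give a proof that has no such stage.
For any continuous increasing $\phi$, the curves $t\mapsto\eps^t z+\eps^{1-t}\phi(z)$ solve one differential equation, and its Lipschitz condition is the inequality $|B-A|\le A+B$ for $A,B\ge0$.
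The time-one map depends continuously on $\eps$ down to $\eps=0$, where it is $\phi$.
Universality for scalar maps and for multilayer flows follows at once.
\end{abstract}

\section{Introduction}

A normalizing flow represents a probability distribution as the image of a simple one under an invertible map.
In coupling and autoregressive flows, this map is assembled from increasing functions of one variable.
Cai, Ji, He, Ye and Xi \cite{autm} proposed taking these functions to be time-one maps of scalar equations $v'=g(v,t)$ with $g$ Lipschitz in $v$, and called such a map an Atomic Unrestricted Time Machine (AUTM).
Their main result is universality: AUTM maps are dense among continuous increasing functions, and AUTM flows approximate every coupling or autoregressive flow \cite[Theorems 3 and 4]{autm}.

The classical way to realize an increasing function $\phi$ by a differential equation is to move each point $z$ along the line $(1-t)z+t\phi(z)$.
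The velocity field of this motion is uniformly Lipschitz only when $\phi$ is bi-Lipschitz, which excludes $z^3$, $z^{1/3}$ and $e^z$.
One must therefore first build a regular substitute for $\phi$ on a given compact set.
For a multilayer flow, this has to be done uniformly in the conditioning variables, and the errors have to be followed through the layers.

We use instead the curves
\[
  h_t(z)=\eps^{t}z+\eps^{1-t}\phi(z),\qquad 0\le t\le 1,
\]
where $\eps>0$ is small. They start near $z$ and end near $\phi(z)$.
The gap between two of them is a sum $A+B$ of nonnegative terms, one decaying and one growing at the exponential rate $L=\log(1/\eps)$.
Their velocities thus differ by $L(B-A)$, which in absolute value is at most $L$ times the gap.
This is the Lipschitz condition, and it uses only the monotonicity of $\phi$.

\paragraph{Contributions}
We prove both universality theorems of \cite{autm} from this observation.
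\begin{itemize}
\item \textbf{No preliminary approximation.} One formula treats every continuous increasing target on all of $\R$. There is no grid, mollifier or cutoff.
\item \textbf{No error estimates.} The target is the member $\eps=0$ of a continuous family. Continuity passes to compositions, so conditioning variables and further layers need no separate analysis.
\item \textbf{A meaning for the rate.} For locally Lipschitz layers, the rate $O(e^{-1/s})$ of \cite{autm} is attained by integrands with Lipschitz constant $1/s$. In the worst case this order is optimal.
\end{itemize}
The ingredients have precedents in optimal transport and convex analysis, which are credited in Section~\ref{sec:related}.
Beyond elementary calculus, the proofs use only the Picard--Lindel\"of theorem.

\section{Background}
\label{sec:background}

A \emph{transformer} is a continuous function $\phi(z;c)$ on $\R\times\R^m$, $m\ge0$, that is strictly increasing in $z$.
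In applications it depends on $c$ through a conditioner $\theta(c)$, which we absorb into $\phi$.
A \emph{monotonic flow} on $\R^D$ is a composition $F=F_1\circ\cdots\circ F_p$ of layers of the two kinds below.
The entries of each layer are continuous, as they are in the proof of \cite[Theorem 4]{autm}.
Appendix~\ref{app:continuity} shows that this hypothesis cannot be omitted.

\subsection{Autoregressive flows}
An autoregressive layer sends $x$ to $y$, where
\[
  y_i=\phi_i(x_i;x_1,\dots,x_{i-1}),\qquad i=1,\dots,D,
\]
and the $\phi_i$ are transformers. Each layer may use its own ordering of the coordinates.

\subsection{Coupling flows}
A coupling layer fixes a block $x_I=(x_i)_{i\in I}$ and transforms the other coordinates:
\[
  y_I=x_I,\qquad y_i=\phi_i(x_i;x_I)\quad(i\notin I).
\]
Each layer may use its own block $I$, and the transformers within a layer may coincide.

\section{AUTM flows from exponential interpolation}

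\paragraph{AUTM}
An \emph{integrand with constant $L$} is a function $g:\R\times[0,1]\to\R$ that is continuous in $t$ and satisfies $|g(v,t)-g(w,t)|\le L|v-w|$ for all $v,w,t$.
By the Picard--Lindel\"of theorem, through each point of $\R\times[0,1]$ there passes exactly one solution of
\begin{equation}
\label{eq:ode}
  v'(t)=g(v(t),t),\qquad 0\le t\le1.
\end{equation}
The \emph{AUTM map} of $g$ is $q:v(0)\mapsto v(1)$.
We write $\mathcal Q$ for the set of all AUTM maps, with any constant.
An \emph{AUTM flow} is a monotonic flow in which every $\phi_i(\,\cdot\,;c)$ belongs to $\mathcal Q$.

\paragraph{The approximating maps}
For a transformer $\phi$ and $0\le\eps\le1$, define $q_\eps$ by
\begin{equation}
\label{eq:q}
  q_\eps\bigl(z+\eps\phi(z;c);\,c\bigr)=\eps z+\phi(z;c),\qquad z\in\R.
\end{equation}
For $\eps>0$, this map takes the starting point $h_0(z)$ of each curve in the introduction to its endpoint $h_1(z)$.

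\paragraph{The approximating flows}
For a monotonic flow $F=F_1\circ\cdots\circ F_p$, let $S_{\eps,k}$ be the layer $F_k$ with each transformer replaced by its $q_\eps$, and put
\begin{equation}
\label{eq:S}
  S_\eps=S_{\eps,1}\circ\cdots\circ S_{\eps,p}.
\end{equation}
Since $q_\eps(\,\cdot\,;c)$ is determined by the function $\phi(\,\cdot\,;c)$, the flow $S_\eps$ keeps the orderings, blocks and conditioners of $F$.

\section{Monotonicity and universality of AUTM flows}

This section states the results. The theorems are proved in Appendix~\ref{app:proof}.

Let $\mathcal M$ be the set of strictly increasing continuous functions on $\R$ with the compact-open topology, that is, the topology of uniform convergence on compact sets.
By uniqueness, the gap $\delta(t)$ between two distinct solutions of \eqref{eq:ode} stays positive, and the Lipschitz condition gives $|(\log\delta)'|\le L$. Hence every AUTM map with constant $L$ satisfies
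\begin{equation}
\label{eq:slopes}
  e^{-L}(y-x)\le q(y)-q(x)\le e^{L}(y-x)\qquad(x<y).
\end{equation}
In particular, $\mathcal Q\subset\mathcal M$. Universality rests on the following statement.

\begin{theorem}[Exponential interpolation]
\label{thm:key}
For every transformer $\phi$, formula \eqref{eq:q} defines a continuous function $q_\eps(x;c)$ of $(\eps,x,c)\in[0,1]\times\R\times\R^m$, and $q_0=\phi$.
If $\eps>0$, then each $q_\eps(\,\cdot\,;c)$ is the AUTM map of an integrand with constant $\log(1/\eps)$.
\end{theorem}

The next two theorems are Theorems 3 and 4 of \cite{autm}.

\begin{theorem}[Universality for monotone maps]
\label{thm:dense}
$\mathcal Q$ is dense in $\mathcal M$.
\end{theorem}

\begin{theorem}[Universality for flows]
\label{thm:flow}
Let $F=F_1\circ\cdots\circ F_p$ be a monotonic flow on $\R^D$.
There are AUTM flows $T_s=T_{s,1}\circ\cdots\circ T_{s,p}$, $s>0$, with the same layer structure as $F$, such that for every compact $K\subset\R^D$,
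\[
  \sup_{x\in K}|T_s(x)-F(x)|=O(e^{-1/s})\qquad\text{as }s\to0.
\]
In particular, $T_s\to F$ pointwise and uniformly on compact sets.
\end{theorem}

\paragraph{The rate of convergence.}
Theorem~\ref{thm:flow}, like its statement in \cite{autm}, does not tie $s$ to any property of $T_s$, so its rate is a matter of indexing.
The following supplement gives the rate quantitative content. It is not needed for the theorems above.

\begin{theorem}[Rate in terms of the Lipschitz constant]
\label{thm:rate}
If the layers of $F$ are locally Lipschitz, then Theorem~\ref{thm:flow} holds with $T_s=S_\eps$, $\eps=e^{-1/s}$.
Every integrand in this flow has constant $1/s$.
\end{theorem}

\textit{Remark 1.}
With constant $1/s$, no better order holds uniformly over the $1$-Lipschitz targets in $\mathcal M$ that fix $0$.
Take $\phi(x)=\frac12e^{-1/s}x$.
By \eqref{eq:slopes}, an AUTM map with constant $1/s$ increases by at least $2e^{-1/s}$ across $[-1,1]$, whereas $\phi$ increases by $e^{-1/s}$.
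The error at one of the endpoints is therefore at least $\frac12e^{-1/s}$.

\section{Related work}
\label{sec:related}

\begin{table}[ht]
\centering
\caption{Routes to universality. Here $\psi$ is a substitute that must be constructed from the target $\phi$ before the trajectories are defined.}
\label{tab:routes}
\vskip.05in
\begin{tabular}{lll}
\toprule
Method & Trajectories & Substitute $\psi$\\
\midrule
Cai et al.\ \cite{autm} & $v'(t)=\psi(v(\eps t))-v(\eps t)$ & Lipschitz\\
Moser's method \cite{moser} & $(1-t)\psi(v(t))+tv(t)=\psi(z)$ & smooth diffeomorphism\\
Straight lines \cite{mccann} & $v(t)=(1-t)z+t\psi(z)$ & bi-Lipschitz\\
This paper & $v(t)=\eps^tz+\eps^{1-t}\phi(z)$ & none\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The original argument.}
The proof in \cite{autm} reduces to Lipschitz targets and studies the first equation in Table~\ref{tab:routes} with $\eps=e^{-1/s}$.
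It sorts the solutions into three cases, bounds them uniformly, and then estimates the error.
That equation involves the solution at the earlier time $\eps t$, so it is not of the form \eqref{eq:ode}, and the resulting maps are not shown there to lie in $\mathcal Q$.
Theorem 5 of \cite{autm} concerns weighted versions of the same delayed equation. We neither use nor reprove it.

\paragraph{Straight-line interpolation.}
The simplest earlier route we know is the folklore one outlined in the introduction: regularize the target, then use the straight lines of displacement interpolation \cite{mccann} or Moser's method \cite{moser}.
Straight lines are used for neural differential equations in \cite{marzouk} and in the proof of \cite[Lemma A.3]{alvarez}.
We take from this approach the idea of prescribing the trajectories and reading off the field.
Checking that field means inverting the interpolation and verifying continuity and a Lipschitz bound.
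In the classical route these checks are one stage of the proof. Here they are all of the work, since the same inversion also gives the convergence, jointly in the conditioning variables.

Up to a time-dependent scalar factor and a change of time, $h_t$ is the straight-line path with its two ends removed.
It is well known in optimal transport that monotonicity makes the velocity of that path Lipschitz at intermediate times; see \cite[Chapter 5]{villani}.
Tsimpos, Ren, Zech and Marzouk \cite{tsimpos} showed that time schedules built from exponentials minimize the Lipschitz constant along that path and lower it exponentially, for $C^1$ maps with symmetric positive definite Jacobian.
Their work is the closest precedent we know for the constant $\log(1/\eps)$.
Their schedules depend on derivative bounds for the target, whereas our weights do not depend on the target.

\paragraph{Monotone operators.}
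Parametrizing a monotone graph by $z+\eps\phi(z)$ is due to Minty \cite{minty}.
The maps $q_\eps$ are also known. If $f'=\phi$ and $0<\eps<1$, then $q_\eps$ is the derivative of Goebel's self-dual smoothing $(1-\eps^2)e_\eps f+\frac\eps2|\cdot|^2$, where $e_\eps f$ is the Moreau envelope \cite{goebel}; see also \cite[Definition 2.1]{bmw}.
What we add is that the curves $h_t$ exhibit this regularization as a time-one map, so that approximation and realization become a single step.

\paragraph{Other models.}
Li, Lin and Shen \cite{lls} approximate increasing functions using flows of restricted families of vector fields.
De Nitti and Fern\'andez-Real \cite{dnfr} realize monotone transport maps by autonomous fields.
These constraints call for longer arguments.
The theorems here, like those of \cite{autm}, allow arbitrary Lipschitz integrands and make no claim about a fixed parametric class.

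\section{Summary}
Adding an exponentially decaying copy of the identity to an exponentially growing copy of an increasing function gives the trajectories of a Lipschitz differential equation.
The time-one maps form a continuous family that ends at the given function.
This proves the universality of AUTM maps and flows without a preliminary approximation of the target.

\clearpage
\appendix

\section{Proofs}
\label{app:proof}

\begin{proof}[Proof of Theorem \ref{thm:key}]
\textbf{Continuity.}
For $a>0$ and $b\ge0$, the continuous function $z\mapsto az+b\phi(z;c)$ increases strictly from $-\infty$ to $\infty$.
It therefore takes each value $v$ at exactly one point $Z(a,b,v,c)$.
The function $Z$ is continuous, because $\alpha<Z<\beta$ is equivalent to the open condition
\[
  a\alpha+b\phi(\alpha;c)<v<a\beta+b\phi(\beta;c).
\]
Formula \eqref{eq:q} says that $q_\eps(x;c)=\eps z+\phi(z;c)$ with $z=Z(1,\eps,x,c)$.
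This is continuous in $(\eps,x,c)$ and equals $\phi(x;c)$ at $\eps=0$.

\textbf{The differential equation.}
Fix $\eps\in(0,1]$ and $c$, omit $c$ from the notation, and put $L=\log(1/\eps)$.
Let $h_t(z)=\eps^tz+\eps^{1-t}\phi(z)$, and define $g$ by
\[
  g(h_t(z),t)=\partial_th_t(z)=L\bigl(\eps^{1-t}\phi(z)-\eps^tz\bigr).
\]
Since $h_t(z)=v$ means $z=Z(\eps^t,\eps^{1-t},v)$, this defines a continuous function on all of $\R\times[0,1]$.
For $z<w$, the numbers $A=\eps^t(w-z)$ and $B=\eps^{1-t}(\phi(w)-\phi(z))$ are nonnegative, so
\[
  |g(h_t(w),t)-g(h_t(z),t)|=L|B-A|\le L(A+B)=L\,|h_t(w)-h_t(z)|.
\]
Thus $g$ is an integrand with constant $L$.
Each curve $t\mapsto h_t(z)$ solves \eqref{eq:ode} by definition, so the AUTM map of $g$ sends $h_0(z)=z+\eps\phi(z)$ to $h_1(z)=\eps z+\phi(z)$.
That map is $q_\eps$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:dense} and \ref{thm:flow}]
By Theorem~\ref{thm:key}, the map $S_\eps$ in \eqref{eq:S} is an AUTM flow for $\eps>0$, and $S_0=F$.
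Moreover, $(\eps,x)\mapsto S_\eps(x)$ is a composition of continuous maps, so it is uniformly continuous on $[0,1]\times\{|x|\le1/s\}$ for each $s>0$.
Hence there is $\eps(s)\in(0,1]$ with
\[
  |S_{\eps(s)}(x)-F(x)|\le e^{-1/s}\qquad\text{whenever }|x|\le1/s.
\]
Every compact set lies in this ball for all small $s$, so $T_s=S_{\eps(s)}$ proves Theorem~\ref{thm:flow}.
Theorem~\ref{thm:dense} is the case $D=p=1$.
\end{proof}

This completes the proof of universality. The rest of the appendix treats the two supplementary claims.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The constant is $\log(1/\eps)=1/s$ by Theorem~\ref{thm:key}.
If $(x,c)$ ranges over a compact set and $\eps\in[0,1]$, then $z=Z(1,\eps,x,c)$ and $\phi(z;c)$ are bounded by continuity.
Since $x-z=\eps\phi(z;c)$ and $\phi$ is locally Lipschitz,
\[
  q_\eps(x;c)-\phi(x;c)=\eps z+\phi(z;c)-\phi(x;c)=O(\eps).
\]
So $S_{\eps,k}-F_k=O(\eps)$ on compact sets.
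Let $R_\eps=S_{\eps,k+1}\circ\cdots\circ S_{\eps,p}$, and suppose that $R_\eps-R_0=O(\eps)$ on a compact set $K$.
By continuity, the sets $R_\eps(K)$, $0\le\eps\le1$, lie in one closed ball, on which $F_k$ is Lipschitz. Therefore, on $K$,
\[
  S_{\eps,k}\circ R_\eps-F_k\circ R_0
  =(S_{\eps,k}-F_k)\circ R_\eps+(F_k\circ R_\eps-F_k\circ R_0)=O(\eps).
\]
Downward induction from $k=p$, where $R_\eps$ is the identity, gives $S_\eps-F=O(\eps)$ on $K$.
\end{proof}

\section{The continuity hypothesis}
\label{app:continuity}

Theorem~\ref{thm:flow} would be false if discontinuous conditioners were allowed, even if the approximating flows could use them too.
Let $E=\{8^{-n}:n\ge1\}$ and $\phi(x;c)=x^3+c^2x$, and consider the coupling layers
\[
  F_2(c,x)=(c,\phi(x;c)),\qquad F_1(c,y)=(c+\mathbf 1_E(y),y)
\]
on $\R^2$. An approximant with the same layer structure has the form
\[
  T(c,x)=\bigl(r(c;q(x;c)),\,q(x;c)\bigr),\qquad q(\,\cdot\,;c),\ r(\,\cdot\,;w)\in\mathcal Q.
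\]
Suppose that both entries of $T-F_1\circ F_2$ are at most $1/4$ in absolute value on $[0,1]\times[-1,1]$.

For $c\in[0,1]$, put $X_c=\{x:\phi(x;c)\in E\}\subset(0,1/2]$ and $W_c=q(X_c;c)$.
The bound on the second entry gives $W_c\subset[-3/4,3/4]\subset q([-1,1];c)$.
The bound on the first entry then gives
\[
  |r(c;w)-c-\mathbf 1_{W_c}(w)|\le1/4\qquad(|w|\le3/4).
\]
Since $r(c;w)-c$ is continuous in $c$, the set $W_c$ does not depend on $c\in[0,1]$.
Hence the increasing map $q(\,\cdot\,;1)^{-1}\circ q(\,\cdot\,;0)$ carries $X_0=\{2^{-n}:n\ge1\}$ onto $X_1$.
It must send $2^{-n}$ to the root $x_n\in(0,8^{-n})$ of $x^3+x=8^{-n}$.
For every $n$, it thus shrinks a gap of length $2^{-n-1}$ to one of length less than $8^{-n}$.
This is impossible, because the map is bi-Lipschitz by \eqref{eq:slopes}.

\end{document}
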